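# A Better Source Can Double the Error of Ridge-Regularized Robust Transfer Learning, but No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a more accurate source estimate always improves Trans-RR, the robust regression estimator that shrinks toward a fit from a source study. It does not, and we determine the worst case. Under Gaussian designs with a common penalty level, improving the source multiplies the error by at most two, up to a vanishing remainder. The bound holds for every convex Lipschitz loss, arbitrary errors and correlated predictors. For isotropic predictors, the constant two is sharp at every ratio $p/n<1$, while the sharp constant is one when $p/n\ge1$. We also give conditions on the loss alone, and on the errors alone, under which a better source always helps. Under these conditions the region of positive transfer is an ellipsoid.

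**Keywords:** Moderate dimension; Negative transfer; Risk monotonicity; Robust regression

## 1 Introduction

A common way to borrow from a related study is to shrink the target fit toward an estimate computed from that study (Bastani, 2021; Li et al., 2022). When several such estimates are available, one would choose the one closest to the target coefficient. The same reasoning is used to decide whether to transfer at all, since ordinary ridge regression shrinks toward the estimate zero. It presumes that a better center of shrinkage gives a better final estimator.

For the quadratic loss, this form of transfer is well understood (Dar et al., 2024; Hedges, 2025; Boharon and Dar, 2026; Shabanzadeh et al., 2026). The estimator is linear, and the variance due to target noise does not depend on the center. Hedges (2025) used this fact to obtain a necessary and sufficient condition for positive transfer.

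Robust regression has no such decomposition. When $p$ is proportional to $n$, its error is described by nonlinear equations in which bias and variance are coupled (El Karoui et al., 2013; Donoho and Montanari, 2016; El Karoui, 2018; Thrampoulidis et al., 2018; Loureiro et al., 2021). Bellec and Koriyama (2023) proved existence and uniqueness of solutions to such equations. These results determine the error for one center, but do not compare different centers.

Lyu et al. (2026) introduced Trans-RR and showed that its limiting error depends on the source fit only through its distance to the target coefficient. They observed numerically, for one loss and $p=n$, that the error increases with this distance. We ask whether a better source can hurt, and by how much. To our knowledge, this question has not been considered.

Our main contribution is a sharp answer. First, we prove in finite samples that a better source can at most double the error, up to a remainder of order $n^{-1/4}$. Second, we show that the factor two cannot be lowered at any ratio $p/n<1$: shrinking toward the true coefficient can be almost twice as bad as using no source. For isotropic predictors the phenomenon disappears exactly at $p=n$. Third, we give four separate conditions for strict monotonicity and locate the boundary of negative transfer under each. In particular, the pattern observed by Lyu et al. holds throughout their model.

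Section 2 describes the setting, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\operatorname{prox}(f)(x)=\arg\min_y\{f(y)+\|x-y\|^2/2\}$. The variable $Z$ is standard normal, with density $\varphi$, and is independent of all others.

## 2 Methodology

### 2.1 Problem setup

The target study consists of
$$
y_i=x_i^\top\beta_0+\epsilon_i,\qquad x_i=\lambda_i\Sigma^{1/2}\mathcal X_i,\qquad i=1,\dots,n. \tag{1}
$$
Here $\Sigma$ is positive definite, and the $\mathcal X_i$ are i.i.d. $N(0,\mathrm I_p)$ and independent of $(\epsilon_i,\lambda_i)_{i\le n}$. For a center $w\in\mathbb R^p$, a convex loss $\mathcal L$ and a penalty $\tau>0$, define
$$
\hat\beta(w)=\arg\min_\beta\Big\{\mathcal L(y-X\beta)+\frac\tau2\|\beta-w\|^2\Big\},\qquad
\operatorname{err}(w)=\|\Sigma^{1/2}\{\hat\beta(w)-\beta_0\}\|. \tag{2}
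$$
With $\mathcal L(e)=n^{-1}\sum_i\rho(e_i)$, Trans-RR is $\hat\beta(\hat w)$, where $\hat w$ is the source fit, and the single-task estimator is $\hat\beta(\mathbf 0)$. The source data are independent of the target data, so we condition on them and treat centers as fixed.

### 2.2 Comparing two sources

For $\nu\ge0$, let
$$
m_w(\nu)=\tau\,\|\Sigma^{1/2}(\nu\Sigma+\tau \mathrm I)^{-1}(w-\beta_0)\|.
$$
We say that $w_1$ is *at least as accurate as* $w_2$ if $m_{w_1}(\nu)\le m_{w_2}(\nu)$ for all $\nu\ge0$.

When $\Sigma=\mathrm I$, this means $\|w_1-\beta_0\|\le\|w_2-\beta_0\|$. In general, it holds if $w_1-\beta_0$ is no longer than $w_2-\beta_0$ in each eigenspace of $\Sigma$. An example is any $w_1$ on the segment from $w_2$ to $\beta_0$.

## 3 Theoretical Results

### 3.1 Technical assumptions

Assumption A is used for the finite-sample bound, and Assumption B for statements about the limiting error.

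**Assumption A.** For some constant $M\geq1$:

- **A1:** $p/n$, $\tau$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.
- **A2:** The centers satisfy $\|w-\beta_0\|\le M$.
- **A3:** The $\epsilon_i$ and $\lambda_i$ are fixed or conditioned on, and the following function is convex and $M$-Lipschitz on $\mathbb R^n$:
$$
L(v)=\mathcal L(\epsilon_1+\sqrt n\lambda_1v_1,\dots,\epsilon_n+\sqrt n\lambda_nv_n)-\mathcal L(\epsilon). \tag{3}
$$

**Assumption B.**

- **B1:** $\mathcal L(e)=n^{-1}\sum_i\rho(e_i)$ with $\rho$ convex. The score $\psi=\rho'$ is bounded, has a bounded continuous derivative, and satisfies $\psi(0)=0$.
- **B2:** The pairs $(\epsilon_i,\lambda_i)$ are i.i.d. copies of $(\epsilon,\lambda)$, with $\mathrm E\lambda^2=1$.

For a separable loss, A3 holds if $\rho$ is convex with Lipschitz constant at most $M(n^{-1}\sum_i\lambda_i^2)^{-1/2}$. This includes the Huber, absolute and quantile losses. For bounded $\lambda_i$, it also covers nonseparable losses such as $\|e\|/\sqrt n$. The errors are unrestricted.

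Under Assumption B the error is described by two scalar equations. For $\kappa>0$, put
$$
c(\nu)=\frac\kappa p\operatorname{tr}\{\Sigma(\nu\Sigma+\tau\mathrm I)^{-1}\},\qquad
K(\nu)=\frac\kappa p\operatorname{tr}\{\Sigma^2(\nu\Sigma+\tau\mathrm I)^{-2}\}.
$$
With $c=c(\nu)$, $W=\epsilon+r\lambda Z$ and $V=\operatorname{prox}(c\lambda^2\rho)(W)$, the equations for $r,\nu\ge0$ are
$$
\nu=\mathrm E\frac{\lambda^2\psi'(V)}{1+c\lambda^2\psi'(V)},\qquad
r^2=m_w(\nu)^2+K(\nu)\,\mathrm E\{\lambda^2\psi^2(V)\}. \tag{4}
$$

**Proposition 1.** *Under Assumption B, system (4) has a solution $(r_w,\nu_w)$. The value $r_w$ is unique, and so is $\nu_w$ if $w\ne\beta_0$. If A1 and A2 hold with $M$ fixed and $\kappa=p/n$, then $\operatorname{err}(w)-r_w\to0$ in probability as $n\to\infty$.*

Proposition 1 is a variant of the characterizations cited in Section 1, and we claim no novelty for it. When $\Sigma=\mathrm I$, (4) is the system in Theorem 1 of Lyu et al. (2026). In that case we write $r_w=r(D,\tau)$, where $D=\|w-\beta_0\|$.

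### 3.2 The largest possible harm from a better source

**Theorem 1.** *Under Assumption A, there is a constant $C$, depending only on $M$, with the following property. If $w_1$ is at least as accurate as $w_2$ and $1\le t\le n/C$, then with probability at least $1-Ce^{-t}$,*
$$
\operatorname{err}(w_1)\le2\operatorname{err}(w_2)+C(t/n)^{1/4}.
$$
*If $(\operatorname{tr}\Sigma)^2\ge n\operatorname{tr}(\Sigma^2)$, the factor $2$ can be replaced by $1$.*

The proof gives more information. The two terms of $r^2$ in (4) are a squared bias $m^2$ and a variance $s^2$. For the two centers, they satisfy
$$
m_1\le m_2,\qquad r_1\le r_2+s_2. \tag{5}
$$
Thus a better source never increases the bias. It may increase the variance, but the error rises by at most the standard deviation of the fit from the worse source.

The next result shows that the factor two cannot be improved.

**Theorem 2.** *Let $\Sigma=\mathrm I$, $0<\kappa<1$ and $\delta>0$. There is a model satisfying Assumption B such that, for every sufficiently large $D$, the function $\tau\mapsto r(D,\tau)$ attains its minimum, and every minimizer $\tau^*$ satisfies*
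$$
r(0,\tau^*)\ge(2-\delta)\,r(D,\tau^*).
$$
*The loss is even, smooth and strictly convex. The error is a symmetric finite mixture of normals, independent of $\lambda$. The variable $\lambda$ takes at most two values, and $\lambda\equiv1$ if $\kappa<1/2$.*

To interpret this, take $\|\beta_0\|=D$ and tune the single-task estimator optimally. Replacing its center $\mathbf 0$ by the true coefficient then almost quadruples its squared error. The loss and the laws of $\epsilon$ and $\lambda$ meet all the requirements of Lyu et al. (2026) except unimodality of the errors.

Informally, the loss confines the estimate to a long, thin polytope with $\beta_0$ near one end, and pushes it toward the other end. A distant center pulls sideways and holds the estimate at the widest cross-section, which lies halfway along.

**Corollary 1.** *Let $\Sigma=\mathrm I$ and fix $\kappa$. Over all models satisfying Assumption B, all $\tau>0$, and all $0\le D_1\le D_2$ with $D_2>0$,*
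$$
\sup\frac{r(D_1,\tau)}{r(D_2,\tau)}=\begin{cases}2,&\kappa<1,\\ 1,&\kappa\ge1.\end{cases}
$$
*The value $2$ is not attained.*

**Remark 1.** These comparisons use a common penalty, as in the theory of Lyu et al. (2026). Separate oracle tuning removes the anomaly. Indeed, let $\Sigma=\mathrm I$ and $0<t<1$, and replace $(w-\beta_0,\tau)$ by $(t(w-\beta_0),\tau/t)$. Up to a constant, this adds a positive multiple of $\|\beta-\beta_0\|^2$ to the objective in (2), which cannot increase the error. Hence $\inf_\tau r(D,\tau)$ is nondecreasing in $D>0$.

### 3.3 Monotonicity and the region of positive transfer

**Theorem 3.** *Suppose that Assumption B and at least one of the following conditions hold:*

- *(a) $\kappa(\operatorname{tr}\Sigma)^2\ge p\operatorname{tr}(\Sigma^2)$;*
- *(b) given $\lambda$, the error has a symmetric unimodal density;*
- *(c) $\psi$ is odd and $\psi(x)/x$ is nonincreasing on $(0,\infty)$;*
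- *(d) $\log|\psi|$ is concave on each of the sets $\{\psi>0\}$ and $\{\psi<0\}$.*

*Then, for any two centers,*
$$
\operatorname{sign}(r_{w_1}-r_{w_2})=\operatorname{sign}\{m_{w_1}(\nu_{w_2})-m_{w_2}(\nu_{w_2})\}. \tag{6}
$$
*In particular, when $\Sigma=\mathrm I$, the function $r(D,\tau)$ is strictly increasing in $D$.*

For $\beta_0\neq\mathbf 0$, take $w_2=\mathbf 0$ in (6). The centers that improve on the single-task estimator then form an open ellipsoid, centered at $\beta_0$, with the origin on its boundary. The loss and the errors affect its shape through the single number $\nu_{\mathbf 0}$.

The smoothed Huber and pseudo-Huber losses satisfy (c) and (d). Also, Theorem 3 concerns system (4), so it applies wherever that system is valid. This includes the non-Gaussian designs of Lyu et al. (2026), whose assumptions imply (b) for the limiting law of $(\epsilon,\lambda)$.

We can now account for the source stage. Let the source study follow (1) with coefficient $w_0\neq\mathbf 0$ and sample size $n_1$. Let $\hat w$ be its single-task estimator, with its own loss and penalty $\tau_1$.

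**Corollary 2.** *Suppose both studies have identity covariance and satisfy Assumption B, with $p/n\to\kappa$ and $p/n_1\to\kappa_1$ in $(0,\infty)$. Suppose the target satisfies one of (a)–(d), and that $\|\beta_0\|$, $\|w_0\|$ and $h=\|\beta_0-w_0\|$ are fixed. Let $(\tilde r,\tilde\nu)$ solve (4) for the source fit, and put $a=\tilde\nu/(\tilde\nu+\tau_1)$. Then Trans-RR has a smaller limiting error than the single-task estimator if and only if*
$$
a(\|\beta_0\|^2-h^2)>\tilde r^2-(1-a)\|w_0\|^2. \tag{7}
$$

Criterion (7) does not involve the target loss, errors, sample size or penalty. It extends the isotropic criterion of Hedges (2025) from the quadratic loss to robust losses.

The right side of (7) is the limit of $\hat w^\top(\hat w-w_0)$. It vanishes when rescaling cannot improve $\hat w$ as an estimate of $w_0$, and for $a>0$ the boundary is then $h=\|\beta_0\|$. This agrees with the turnover near $h=1$ that Lyu et al. report for $\|\beta_0\|=1$.

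## 4 Discussion

This paper determines how far the ranking of Trans-RR estimators can depart from the ranking of their sources. With isotropic predictors, a reversal requires $p<n$, errors that are not symmetric unimodal, and a loss that violates both (c) and (d). Even then the ratio of limiting errors stays below two. The examples in Theorem 2 are extremal constructions, and we do not suggest that they are typical.

The results also bear on objective perturbation for differential privacy, whose error under the Huber loss was computed by Dwork et al. (2024). Adding an isotropic random linear term to (2) moves the center, and asymptotically increases its distance from $\beta_0$. For $\Sigma=\mathrm I$, such noise can therefore nearly halve the limiting error for some losses, but can never do more.

Two questions remain. First, we do not know the sharp constant when $\lambda\equiv1$ and $1/2\le\kappa<1$. Second, for correlated predictors our bound concerns prediction error, and the Euclidean error may behave differently.

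---

# Supplementary Material

## S.1 Preliminaries

Put $b=\Sigma^{1/2}(\beta-\beta_0)$, $A=\tau\Sigma^{-1}$ and $\theta=\tau\Sigma^{-1/2}(w-\beta_0)$. Let $G$ have rows $-\mathcal X_i^\top/\sqrt n$. With $L$ as in (3), we have $\operatorname{err}(w)=\|\hat b\|$, where $\hat b$ minimizes
$$
\Phi(b)=L(Gb)+P(b),\qquad P(b)=\tfrac12b^\top Ab-\theta^\top b.
$$
Let $a_1,\dots,a_p$ be the eigenvalues of $A$, and let $a_0>0$ be the smallest. Then
$$
m_w(\nu)=\|(\nu\mathrm I+A)^{-1}\theta\|,\qquad c(\nu)=\frac\kappa p\sum_{k=1}^p\frac1{\nu+a_k},\qquad K(\nu)=-c'(\nu).
$$
For $w\ne\beta_0$, $m_w(\nu)$ is strictly decreasing and $\nu m_w(\nu)$ is strictly increasing.

Call a possibly random convex function $L$ *regular* if it is $C^2$, with $\mathrm E\sup\|\nabla L\|^2<\infty$ and $\mathrm E\sup\|\nabla^2L\|<\infty$. Assumption B implies regularity. Throughout Sections S.1–S.4, $L$ is regular.

Let $z\sim N(0,\mathrm I_n/n)$ be independent of $L$. For $r\ge0$ and $c>0$, define
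$$
v=\operatorname{prox}(cL)(rz),\qquad u=\nabla L(v),\qquad H=\nabla^2L(v)\{\mathrm I+c\nabla^2L(v)\}^{-1}.
$$
Then $v=rz-cu$ and $0\preceq H\preceq \mathrm I/c$. Implicit differentiation gives
$$
\partial_zu=rH,\qquad\partial_ru=Hz,\qquad\partial_cu=-Hu. \tag{S.1}
$$
The functions $N(r,c)=n^{-1}\mathrm E\operatorname{tr}H$ and $\xi(r,c)=(\mathrm E\|u\|^2)^{1/2}$ are bounded and continuous. Gaussian integration by parts yields
$$
\mathrm E(z^\top u)=rN(r,c). \tag{S.2}
$$
We study the system
$$
\nu=N(r,c(\nu)),\qquad r^2=m^2+s^2,\qquad\text{where } m=m_w(\nu),\quad s=K(\nu)^{1/2}\xi(r,c(\nu)). \tag{S.3}
$$
Under Assumption B, the triples $(\sqrt nz_i,\sqrt nu_i,H_{ii})$ are i.i.d. copies of $(Z,U,d)$, where
$$
U=\lambda\psi(V),\qquad d=\frac{\lambda^2\psi'(V)}{1+c\lambda^2\psi'(V)},
$$
and $H$ is diagonal. Thus (S.3) reduces to (4).

## S.2 Comparing two solutions

**Lemma S.1.** *For $j=1,2$, let $(r_j,\nu_j)$ solve (S.3) for the center $w_j$, with associated quantities $m_j,s_j,c_j,\xi_j$. If $m_{w_1}(\nu_2)\le m_{w_2}(\nu_2)$, then (5) holds. If moreover $m_1=m_2$, then $r_1=r_2$.*

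*Proof.* Construct $(u_1,v_1)$ and $(u_2,v_2)$ from the same $L$ and $z$. Convexity gives $(u_1-u_2)^\top(v_1-v_2)\ge0$. Take expectations, and use (S.2) and the Cauchy–Schwarz inequality:
$$
\begin{aligned}
(r_1-r_2)(\nu_1r_1-\nu_2r_2)&\ge c_1\xi_1^2+c_2\xi_2^2-(c_1+c_2)\mathrm E(u_1^\top u_2)\\
&\ge(\xi_1-\xi_2)(c_1\xi_1-c_2\xi_2).
\end{aligned}
$$
Let $S_j\in\mathbb R^p$ have coordinates $S_{jk}=\sqrt{\kappa/p}\,\xi_j/(\nu_j+a_k)$, so that $\|S_j\|=s_j$. The last expression equals
$$
\sum_k\{(\nu_1+a_k)S_{1k}-(\nu_2+a_k)S_{2k}\}(S_{1k}-S_{2k}).
$$
Since $a_k\ge a_0$ and $S_1^\top S_2\le s_1s_2$, this is at least $(\nu_1s_1-\nu_2s_2)(s_1-s_2)+a_0(s_1-s_2)^2$. Substituting $r_j^2-s_j^2=m_j^2$, we obtain
$$
\nu_1m_1^2+\nu_2m_2^2\ge(\nu_1+\nu_2)(r_1r_2-s_1s_2)+a_0(s_1-s_2)^2. \tag{S.4}
$$
Because $r_1r_2\ge m_1m_2+s_1s_2$, it follows that
$$
(\nu_1m_1-\nu_2m_2)(m_1-m_2)\ge a_0(s_1-s_2)^2. \tag{S.5}
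$$

Suppose $m_1>m_2$. Then $m_{w_1}(\nu_1)>m_{w_1}(\nu_2)$, so $w_1\neq\beta_0$ and $\nu_1<\nu_2$. Therefore $\nu_1m_1<\nu_2m_{w_1}(\nu_2)\le\nu_2m_2$, which contradicts (S.5). Hence $m_1\le m_2$.

If $m_1=m_2$ or $\nu_1=\nu_2=0$, then (S.5) gives $s_1=s_2$, and the remaining claims follow. Otherwise $m_2>0$ and $\nu_1+\nu_2>0$. Using $s_1\le r_1$ and then (S.4),
$$
r_1(r_2-s_2)\le r_1r_2-s_1s_2\le m_2^2=(r_2-s_2)(r_2+s_2).
$$
Dividing by $r_2-s_2>0$ completes the proof. ∎

**Lemma S.2.** *System (S.3) has a solution. Its component $r$ is unique and continuous in $(w,\tau,\kappa)$. The same is true of $\nu$ when $w\ne\beta_0$.*

*Proof.* The map $(r,\nu)\mapsto(\sqrt{m^2+s^2},N)$ is bounded and continuous on $[0,\infty)^2$, so Brouwer's theorem gives a fixed point. Apply Lemma S.1 in both orders to two solutions with the same center. This gives $m_1=m_2$ and $r_1=r_2$. If $w\neq\beta_0$, strict monotonicity of $m_w$ gives $\nu_1=\nu_2$. Finally, solutions are locally bounded in the parameters, and their limit points solve the limiting system. Continuity follows from uniqueness. ∎

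## S.3 Monotonicity

For $r>0$, put $T=r^{-1}\mathrm E(z^\top Hu)$. By (S.1), (S.2) and dominated convergence, $T$ is continuous in $(r,c)$, and
$$
\partial_cN=-T,\qquad\partial_r(\xi^2)=2rT. \tag{S.6}
$$

**Lemma S.3.** *If $KT<1$ at the solution of (S.3) for every $w\ne\beta_0$, then (6) holds.*

*Proof.* Fix $w\ne\beta_0$, and let $(r[t],\nu[t])$ be the solution for the center $\beta_0+t(w-\beta_0)$. For $t>0$ we have $r[t]>0$. By (S.6),
$$
\partial_\nu\{N(r,c(\nu))-\nu\}=KT-1.
$$
This is negative near $(r[t_0],\nu[t_0])$ for any $t_0>0$.

Suppose $t,t'$ are close to $t_0$ and $r[t]=r[t']$. By continuity of the solution, the first equation of (S.3) forces $\nu[t]=\nu[t']$. The second then forces $t=t'$. Thus $r[t]$ is continuous and locally injective on $(0,\infty)$, and hence strictly monotone. Since $r[t]\ge t\,m_w(\sup N)\to\infty$, it is strictly increasing on $[0,\infty)$.

If $w_1\ne\beta_0$, take $w=w_1$ and $t^*=m_{w_2}(\nu_{w_2})/m_{w_1}(\nu_{w_2})$. The pair $(r_{w_2},\nu_{w_2})$ solves the system at $t^*$. Hence $r_{w_2}=r[t^*]$ and $r_{w_1}=r[1]$, which gives (6). If $w_1=\beta_0\ne w_2$, take $w=w_2$ and compare $t=0$ with $t=1$. The remaining case is trivial. ∎

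**Lemma S.4.** *The hypothesis of Lemma S.3 holds under (a) for every regular $L$. Under Assumption B, it also holds under each of (b), (c) and (d).*

*Proof.* At a solution with $w\ne\beta_0$ we have $m>0$. Together with the formulas for $c$ and $K$, this gives
$$
K\xi^2<r^2,\qquad K\nu<c. \tag{S.7}
$$

**Condition (a).** Since $\|H\|\le1/c$ and $\mathrm E\|z\|^2=1$, we have $T\le\xi/(rc)$. Hence $KT<\sqrt K/c$. With $h_k=(\nu+a_k)^{-1}$, the Cauchy–Schwarz inequality gives
$$
\frac{d}{d\nu}\log\frac{c^2}K=2\Big(\frac{\sum h_k^3}{\sum h_k^2}-\frac{\sum h_k^2}{\sum h_k}\Big)\ge0.
$$
At $\nu=0$, we have $c^2/K=\kappa(\operatorname{tr}\Sigma)^2/\{p\operatorname{tr}(\Sigma^2)\}\ge1$. Thus $\sqrt K/c\le1$.

**Condition (b).** By (S.7), it suffices to show $cT\le\nu$. El Karoui (2018) used unimodality in the same way to solve the first equation of his system. We have
$$
r(\nu-cT)=\mathrm E\{ZU(1-cd)\}=\mathrm E\{\lambda Z\,k_\lambda(W)\},\qquad k_\lambda(W)=\frac{\psi(V)}{1+c\lambda^2\psi'(V)}.
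$$
The function $k_\lambda$ is bounded and satisfies $xk_\lambda(x)\ge0$. Let $f$ be the conditional density of $\epsilon$. Given $\lambda$, the expectation equals
$$
|\lambda|\int k_\lambda(x)\int_0^\infty t\varphi(t)\{f(x-r|\lambda|t)-f(x+r|\lambda|t)\}\,dt\,dx.
$$
The expression in braces is nonnegative for $x>0$ and nonpositive for $x<0$. The integral is therefore nonnegative.

**Condition (c).** For $\gamma\ge0$, the function $\psi_\gamma=\psi\circ\operatorname{prox}(\gamma\rho)$ is odd and nondecreasing. If $x>0$ and $y=\operatorname{prox}(\gamma\rho)(x)$, then
$$
\frac{\psi_\gamma(x)}x=\frac{\psi(y)/y}{1+\gamma\psi(y)/y},
$$
which is nonincreasing in $x$. Take $\gamma=c\lambda^2$ and $\alpha\ge1$. Conditionally on $(\epsilon,\lambda)$,
$$
\mathrm E\psi_\gamma^2(\epsilon+\alpha r\lambda Z)\le\alpha^2\mathrm E\psi_\gamma^2(\epsilon/\alpha+r\lambda Z)\le\alpha^2\mathrm E\psi_\gamma^2(\epsilon+r\lambda Z).
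$$
The second step uses that $|e+r\lambda Z|$ is stochastically increasing in $|e|$ (Anderson, 1955). Thus $\xi^2(\alpha r,c)\le\alpha^2\xi^2(r,c)$. Differentiating at $\alpha=1$ and using (S.6) gives $r^2T\le\xi^2$. Now (S.7) gives $KT<1$.

**Condition (d).** Fix $W$ and $\lambda$. If $\psi(W)>0$, then $V$ is nonincreasing in $c$ and remains in $\{\psi>0\}$. Moreover,
$$
c\lambda^2\psi'(V)=(W-V)(\log\psi)'(V).
$$
Both factors are nonnegative and nondecreasing in $c$. The case $\psi(W)<0$ is symmetric, and if $\psi(W)=0$ then $V=W$. In every case $c\lambda^2\psi'(V)$ is nondecreasing in $c$, and so is $cd$. Hence $0\le\partial_c(cN)=\nu-cT$, and (S.7) gives $KT<1$. ∎

## S.4 From the system to the estimator

The argument in this section follows the method of Thrampoulidis et al. (2018) and Miolane and Montanari (2021). Let $g\sim N(0,\mathrm I_p/n)$ be independent of $(L,z)$.

We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). For compact sets $\mathcal S,\mathcal U$ and a continuous function $F$, let
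$$
Y=\min_{b\in \mathcal S}\max_{y\in\mathcal U}\{y^\top Gb+F(b,y)\},\qquad
Y'=\min_{b\in \mathcal S}\max_{y\in\mathcal U}\{\|b\|z^\top y-\|y\|g^\top b+F(b,y)\}.
$$
Then $\Pr(Y<x)\le2\Pr(Y'\le x)$. If the sets are convex and $F$ is convex-concave, then also $\Pr(Y>x)\le2\Pr(Y'\ge x)$.

**Lemma S.5.** *Let $(r,\nu)$ solve (S.3) with $\kappa=p/n$. For a fixed vector $b_0$ with $\|b_0\|\le M$, put $r_0^2=\|(\nu\mathrm I+A)^{-1}\theta-b_0\|^2+s^2$.*

*(i) Under Assumption A, for $1\le t\le n/C$, we have $\big|\|\hat b-b_0\|-r_0\big|\le C(t/n)^{1/4}$ with probability at least $1-Ce^{-t}$. The constant $C$ depends only on $M$.*

*(ii) Under A1, A2 and Assumption B, $\|\hat b-b_0\|-r_0\to0$ in probability.*

*Proof.* In case (ii), enlarge $M$ so that $M\ge2\|\psi\|_\infty$. In both cases $\xi\le M$, so $r\le C/(1+\nu)$. Also, $c$ is of exact order $1/(1+\nu)$. Hence $r$, $c$, $\nu r$, $r/c$ and $r_0$ are at most $C$.

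**i. Concentration.** Put $b^*=(\nu\mathrm I+A)^{-1}(\theta+\xi g)$ and $\ell=\mathrm E\{L(v)+P(b^*)\}$. Note that
$$
\mathrm E\|b^*\|^2=r^2,\qquad \mathrm E\|b^*-b_0\|^2=r_0^2,\qquad \mathrm E(g^\top b^*)=c\xi.
$$
For $0<\eta\le1$, let $\mathcal E$ be the event that $L$ is $M$-Lipschitz, $\|z\|+\|g\|\le C$, and each of the following has modulus at most $\eta$:
$$
\begin{gathered}
z^\top u-\nu r,\qquad\|u\|-\xi,\qquad g^\top b^*-c\xi,\qquad L(v)+P(b^*)-\ell,\\
(1+\nu)(\|b^*\|-r),\qquad\|b^*-b_0\|-r_0.
\end{gathered}
$$

In case (i), (S.1) shows that each is a function $f(z,g)$ with gradient at most $C(1+\|z\|+\|g\|)$ in norm. The Maurey–Pisier inequality (Pisier, 1986) states that $\|f-\mathrm Ef\|_{L_t}\le C\sqrt{t/n}\,\|\nabla f\|_{L_t}$ for $t\ge1$. For $t\le n$, the right side is at most $C\sqrt{t/n}$. Three of the six quantities have mean zero. The other three have mean $O(n^{-1/2})$, because the mean and root mean square of a nonnegative variable differ by at most its standard deviation. Markov's inequality gives $\Pr(\mathcal E^c)\le Ce^{-t}$ for $\eta=C\sqrt{t/n}$.

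In case (ii), the terms involving $g$ are handled in the same way. The quantities $z^\top u$, $\|u\|^2$ and $L(v)$ are averages of i.i.d. terms, dominated uniformly in $n$ by the integrable variable $C(\lambda^2+Z^2)$. Also $n^{-1}\sum_i\lambda_i^2\to1$. The weak law of large numbers gives $\Pr(\mathcal E)\to1$ for each fixed $\eta$.

**ii. The auxiliary problem.** Let $L^*$ be the convex conjugate of $L$, and put
$$
\mathcal A(b)=\sup_y\{\|b\|z^\top y-\|y\|g^\top b-L^*(y)\}+P(b),\qquad \mathcal S=\{b:\|b-b_0\|\le r_0+1\}.
$$
Work on $\mathcal E$, where $b^*\in\mathcal S$. Every $y$ in the domain of $L^*$ has $\|y\|\le M$, so
$$
\|b^*\|z^\top y-\|y\|g^\top b^*\le rz^\top y-c\|u\|\|y\|+C\eta\le y^\top v+C\eta.
$$
It follows that
$$
\mathcal A(b^*)\le\ell+C\eta. \tag{S.8}
$$
For a lower bound, choose $y=u$ and use $L^*(u)=u^\top v-L(v)$. For $b\in\mathcal S$,
$$
\begin{aligned}
\mathcal A(b)&\ge L(v)+(\|b\|-r)z^\top u+c\|u\|^2-\|u\|g^\top b+P(b)\\
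&\ge L(v)+\nu\|b^*\|(\|b\|-\|b^*\|)-\xi g^\top(b-b^*)+P(b)-C\eta\\
&\ge L(v)+(\nu b^*-\xi g)^\top(b-b^*)+P(b)-C\eta.
\end{aligned}
$$
Since $\nabla P(b^*)=\xi g-\nu b^*$, strong convexity gives
$$
\mathcal A(b)\ge\ell+\tfrac12a_0\|b-b^*\|^2-C\eta. \tag{S.9}
$$

**iii. Comparison.** The min-max inequalities apply to the minima of $\Phi$ and $\mathcal A$ over compact sets. To see this, condition on $L$ and exhaust the relative interior of $\operatorname{dom}L^*$ by increasing compact convex sets $\mathcal U$. The function $L^*$ is continuous on each. The restricted suprema increase to the full ones, uniformly on compact sets of $b$ by Dini's theorem. Both inequalities pass to the limit, and we then average over $L$.

Let $C_1$ be a constant valid in (S.8) and (S.9). Put $\delta=C_2\sqrt\eta$, and let $\mathcal S'$ consist of those $b\in\mathcal S$ with $\big|\|b-b_0\|-r_0\big|\ge\delta$. On $\mathcal E$, such points satisfy $\|b-b^*\|\ge\delta-\eta$. Taking $C_2$ large therefore gives $\min_{\mathcal S'}\mathcal A>\ell+3C_1\eta$. With probability at least $1-4\Pr(\mathcal E^c)$, we conclude that
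$$
\min_{\mathcal S}\Phi\le\ell+2C_1\eta<\ell+3C_1\eta\le\min_{\mathcal S'}\Phi.
$$
Take $\eta$ small enough that $\delta\le1$; in case (i) this follows from $t\le n/C$. The minimizer of $\Phi$ over $\mathcal S$ then lies outside $\mathcal S'$, and hence in the interior of $\mathcal S$. By convexity it equals $\hat b$. ∎

## S.5 Proof of Theorem 2

Let $\Sigma=\mathrm I$. For $r,c>0$, put
$$
f=\frac{cU}{r}=\frac{W-V}{r\lambda},\qquad J_1(r,c)=\mathrm E(Zf),\qquad J_2(r,c)=\mathrm E(f^2).
$$
Suppose that
$$
J_1+\tau c=\kappa,\qquad J_2+\frac{\tau^2c^2D^2}{\kappa r^2}=\kappa. \tag{S.10}
$$
By (S.2), $J_1=cN$. Hence $\nu=N(r,c)$ satisfies $c=\kappa/(\nu+\tau)$, and $(r,\nu)$ solves (S.3). By uniqueness, $r=r(D,\tau)$.

We may ignore the normalization $\mathrm E\lambda^2=1$. Indeed, (S.10) is unchanged when $(\lambda,r,c,\tau,D)$ is replaced by $(\lambda/\sigma,\sigma r,\sigma^2c,\tau/\sigma^2,\sigma D)$.

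**i. Construction.** Fix $0<\gamma<1/4$. For large $R$, put $\kappa_R=1/2-2\varphi(0)/R$ and choose weights as follows:

- if $\kappa<1/2$, let $q=\kappa/\kappa_R$ and $q'=0$;
- if $\kappa\ge1/2$, let $q=(1-\kappa)/(1-\kappa_R)$ and $q'=1-q$.

In both cases $0<q<1$ and $\kappa=q'+q\kappa_R$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a large integer $k$, take
$$
\psi(x)=\tanh(x/\sqrt k)+k\operatorname{sign}(x)\,\chi\{k(|x|-k-1)\},\qquad\epsilon=kB+Z'/k.
$$
Here $Z'$ is standard normal, $B\in\{-1,0,1\}$ is symmetric, and $B,Z',\lambda$ are independent. If $\kappa<1/2$, let $\lambda\equiv1$ and $\Pr(B\ne0)=q$. Otherwise let $B=\pm1$, and let $\lambda$ equal $1$ with probability $q$ and $k^2$ with probability $q'$. The loss $\rho(x)=\int_0^x\psi$ and these laws have the stated properties.

**ii. The limit $k\to\infty$.** Fix $Z$ and $Z'$, and let $(r,c)$ converge in $(0,\infty)^2$ as $k\to\infty$. There are three cases.

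- If $\lambda=1$ and $B=0$, then $|V|\le|W|=O(1)$. Hence $\psi(V)\to0$ and $f\to0$.
- If $\lambda=k^2$, then $|\psi(V)|\le|W|/(ck^4)=O(k^{-2})$. Hence $V\to0$ and $f\to Z$.
- If $\lambda=1$ and $B=1$, then $x=V-k$ solves $x+c\psi(k+x)=rZ+Z'/k$. Now $\psi(k+x)$ tends to $1$ for $x\le1$ and to infinity for $x>1$. By monotonicity, the root tends to $\min(rZ-c,1)$, so $f\to\max(c/r,Z-1/r)$. The case $B=-1$ is symmetric.

On compact sets of $(r,c)$, we have $|f|\le C(1+|Z|+|Z'|)$. In the first two cases this follows from $|W-V|\le|W|$. In the third, $W-V$ is a $1$-Lipschitz function of $W$ whose modulus at $W=\pm k$ is at most $c$. Dominated convergence now gives, uniformly on compact sets,
$$
J_1\to q'+q\Pr\{Z>(1+c)/r\},\qquad J_2\to q'+q\,\mathrm E\{\max(c/r,Z-1/r)^2\}.
$$
Call these limits $\bar J_1$ and $\bar J_2$. The last expectation is within $c^2/r^2$ of
$$
\mathrm E(Z-1/r)_+^2=\tfrac12-2\varphi(0)/r+O(r^{-2}).
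$$
Write $r=yR$. Uniformly over $1/2\le y\le2$ and $0<c\le2$,
$$
\bar J_1-\kappa=\frac{q\varphi(0)}R\Big\{2-\frac{1+c}y+O(R^{-1})\Big\},\qquad
\bar J_2-\kappa=\frac{2q\varphi(0)}R\Big\{1-\frac1y+O(R^{-1})\Big\}.
$$
Fix $R$ large, and then $k$ large. Since $\gamma<1/4$, the following strict inequalities hold.

- **(I)** Consider the rectangle $|y-1|\le\gamma$, $1/2\le c\le3/2$. The function $J_2-\kappa$ is negative on the side $y=1-\gamma$ and positive on the side $y=1+\gamma$. The function $J_1-\kappa$ is positive on the side $c=1/2$ and negative on the side $c=3/2$.
- **(II)** On the segment $c=\gamma$, $1/2\le y\le1/2+\gamma$, we have $J_2<\kappa$. The function $J_1-\kappa$ is negative at the left endpoint and positive at the right endpoint.

**iii. Locating the solutions.** By compactness, there is $\tau_0>0$ such that the terms involving $\tau$ in (S.10) preserve the signs in (I) whenever $\tau(1+D)\le\tau_0$. Each equation then changes sign across one pair of opposite sides. The Poincaré–Miranda theorem gives a solution in the rectangle. Thus
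$$
r(D,\tau)\ge(1-\gamma)R\qquad\text{whenever }\tau(1+D)\le\tau_0. \tag{S.11}
$$

On the segment in (II), define
$$
\tau(r)=\frac{r\,[\kappa\{\kappa-J_2(r,\gamma)\}]^{1/2}}{\gamma D}>0.
$$
This solves the second equation in (S.10), and tends to zero uniformly as $D\to\infty$. For large $D$, the intermediate value theorem gives a point of the segment where the first equation also holds. Hence
$$
\inf_\tau r(D,\tau)\le(1/2+\gamma)R<(1-\gamma)R. \tag{S.12}
$$

Finally, $r(D,\tau)\ge\tau D/(\bar\nu+\tau)$, where $\bar\nu=\|\psi'\|_\infty\mathrm E\lambda^2$. For $D>R$, the inequality $r(D,\tau)\le R$ therefore forces $\tau\le R\bar\nu/(D-R)$. Together with (S.11), (S.12) and continuity, this shows that the infimum is attained. It also shows that every minimizer has $\tau^*\le\tau_0$ once $D$ is large. Applying (S.11) at distance zero gives
$$
\frac{r(0,\tau^*)}{r(D,\tau^*)}\ge\frac{1-\gamma}{1/2+\gamma}.
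$$
The right side exceeds $2-\delta$ for small $\gamma$. ∎

## S.6 Last steps of the proofs

**Proof of Proposition 1.** Apply Lemma S.2, and Lemma S.5(ii) with $b_0=0$. ∎

**Proof of Theorem 1.** Replace $L$ by $\tilde L(x)=\mathrm EL(x+z/n)$. This function is regular, $M$-Lipschitz and uniformly within $M/n$ of $L$. By strong convexity of $P$, each minimizer moves by at most $Cn^{-1/2}$.

Lemma S.1 gives $r_1\le r_2+s_2\le2r_2$. If $(\operatorname{tr}\Sigma)^2\ge n\operatorname{tr}(\Sigma^2)$, then (a) holds, and Lemmas S.3 and S.4 give $r_1\le r_2$. Apply Lemma S.5(i) with $b_0=0$ to both centers, and take a union bound. ∎

**Proof of Theorem 3.** Combine Lemmas S.3 and S.4. ∎

**Proof of Corollary 1.** Since $D_2>0$, we have $s_2<r_2$, so (5) makes the ratio strictly less than two. For $\kappa<1$, Theorem 2 gives the matching lower bound. For $\kappa\ge1$, Theorem 3(a) bounds the ratio by one, with equality at $D_1=D_2$. ∎

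**Proof of Corollary 2.** Apply Lemma S.5(ii) to the source study, with $\theta=-\tau_1w_0$ and $b_0=\beta_0-w_0$. With the continuity in Lemma S.2, this shows that $\|\hat w-\beta_0\|^2$ converges in probability to
$$
\begin{aligned}
D^2&=\|aw_0-\beta_0\|^2+\tilde r^2-(1-a)^2\|w_0\|^2\\
&=\|\beta_0\|^2-a(\|\beta_0\|^2-h^2)+\tilde r^2-(1-a)\|w_0\|^2.
\end{aligned}
$$
Condition on $\hat w$. By Proposition 1 and Lemma S.2, the errors of Trans-RR and the single-task estimator converge to $r(D,\tau)$ and $r(\|\beta_0\|,\tau)$, respectively. By Theorem 3, the first is smaller exactly when $D<\|\beta_0\|$, which is (7). ∎
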